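# The deterministic complexity of the mean-square residual for common fixed points of pseudocontractive multi-valued mappings with bounded jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_1,\dots,T_N$ be maximal pseudocontractive multi-valued self-mappings of a closed convex subset of a real Hilbert space, with a common fixed point within distance $R$ of the starting point. Assume that all selections of $I-T_i$ are $L$-Lipschitz up to an additive constant $M$, and that an evaluation returns an arbitrary element of $T_ix$. Put $\kappa=LR/\varepsilon\ge1$ and $\mu=M/\varepsilon$. We construct a deterministic algorithm that reduces the root mean square of the $N$ resolvent residuals to $\varepsilon$ with
$$O\big(N\kappa+\kappa^2+(N+\kappa^2)\mu^2\big)$$
evaluations. All four terms are necessary for deterministic algorithms when $N\ge2$, $\kappa\ge100$ and the domain is an infinite-dimensional Hilbert space. A restarted version converges strongly to the nearest common fixed point, with no selection rule and no endpoint condition. For $M=0$, $L\ge1$, $\kappa\geq2$ and $N\ge\kappa^5$, a second algorithm makes every residual at most $\varepsilon$ with $O(N\kappa\ln\kappa)$ evaluations.

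**Keywords:** Common fixed point; Pseudocontractive multi-valued mapping; Monotone mapping; Adaptive control; Oracle complexity; Strong convergence.

**2010 AMS Subject Classification:** 47H10, 47H05, 65J15, 68Q25.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_K$ and normal cone $\mathcal N_K$. We write $CB(K)$ for the nonempty closed bounded subsets of $K$, and $D$ for the Hausdorff metric. A mapping $T:K\to CB(K)$ is *pseudocontractive* if
$$\langle u-v,x-y\rangle\le\|x-y\|^2\qquad\text{for all }x,y\in K,\ u\in Tx,\ v\in Ty,$$
that is, if $I-T$ is monotone. Its fixed point set is $F(T)=\{x:x\in Tx\}$.

Woldeamanuel, Sangago and Zegeye [18] studied finite families of such mappings that are Lipschitz with respect to $D$. Their algorithm visits the mappings cyclically and follows each Ishikawa step by a Halpern step. After correcting an earlier argument, they require the two selections of each step to satisfy
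$$\|u_n-w_n\|\le2D(T_nx_n,T_ny_n).\tag{1}$$
They obtain strong convergence, without a rate.

**Remark 1.1.** A $D$-Lipschitz pseudocontractive mapping $T:K\to CB(K)$ is single-valued (compare [4], [7]). Indeed, let $u,u'\in Tx$ and $x_t=x+t(u-x)$. Choose $u_t\in Tx_t$ with $u_t\to u$ as $t\downarrow0$. Monotonicity of $I-T$, applied to $(x_t,u_t)$ and $(x,u')$, gives $\langle u'-u,u-x\rangle\ge0$ in the limit. By symmetry $\langle u-u',u'-x\rangle\ge0$. Adding gives $u=u'$.

A multi-valued theory must therefore allow jumps. We use the growth condition of Juditsky, Nemirovski and Tauvel [6]. For $L>0$ and $M\ge0$, let $\mathcal P(L,M)$ be the class of pseudocontractive mappings $T:K\to CB(K)$ that are *maximal*, in the sense that $I-T+\mathcal N_K$ is maximal monotone, and satisfy
$$\|a-b\|\le L\|x-y\|+M\qquad\text{for all }x,y\in K,\ a\in x-Tx,\ b\in y-Ty.\tag{2}$$
Maximality is automatic for continuous single-valued mappings [13]. Hence $\mathcal P(L,0)$ consists of all single-valued pseudocontractions for which $I-T$ is $L$-Lipschitz.

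**Example 1.1.** Let $B:H\to H$ be monotone and $L$-Lipschitz, and let $f:H\to\mathbb R$ be convex and $(M/2)$-Lipschitz. Then $T=I-B-\partial f\in\mathcal P(L,M)$. For $H=\mathbb R$, $B=0$ and $f(x)=|x|$, we have $F(T)=\{0\}$ and $T0=[-1,1]$. Moreover, $d(x,Tx)=1$ for every $x\ne0$.

As the example shows, $d(x,Tx)$ does not detect approximate fixed points. We use instead the *resolvent residual*
$$\varrho_T(x)=L\|x-Jx\|,\qquad J=\big(I+L^{-1}(I-T)+\mathcal N_K\big)^{-1}.$$
If $x\in K$ and $\varrho_T(x)\le\varepsilon$, then $x$ is within $\varepsilon/L$ of a point $y$ with $d(y,Ty)\le\varepsilon$. If $M=0$, then $\varrho_T(x)$ and $\|x-Tx\|$ agree up to a factor $2$ (Lemma 2.2).

Let $T_1,\dots,T_N\in\mathcal P(L,M)$ and $\mathcal F=\bigcap_iF(T_i)\neq\emptyset$. Let $w\in K$ satisfy $d(w,\mathcal F)\le R$. We seek $\hat x\in K$ with
$$\frac1N\sum_{i=1}^N\varrho_{T_i}(\hat x)^2\le\varepsilon^2.\tag{3}$$
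An *evaluation* names an index $i$ and a point $x$, and receives an element of $T_ix$ over which the algorithm has no control. Only evaluations are counted. Throughout,
$$\kappa=LR/\varepsilon,\qquad\mu=M/\varepsilon.$$

For one Lipschitz mapping, the optimal number of evaluations is of order $\kappa$; see [12], [21]. For $N$ metric projections, $O(N\kappa)$ evaluations suffice, because the sum of the squared distances is a smooth convex function and Nesterov's method applies [11]. General pseudocontractions have no such potential. For Lipschitz families, the best deterministic bound that we know of is $O(N\kappa^2)$, which follows from the Fejér inequality for averaged Ishikawa steps. Random sampling gives $O(\kappa^2)$ in expectation.

Results on finite-sum inclusions, such as [3], [23], concern a different problem, since a zero of $\sum_i(I-T_i)$ need not be a common fixed point. For one multi-valued mapping, an explicit strongly convergent iteration goes back to Bruck [2].

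**Question:** How many evaluations does a deterministic algorithm need to achieve (3), when the mappings are multi-valued and no rule such as (1) is available?

We answer this question up to an absolute constant, for $N\ge2$, $\kappa\ge100$ and $K=H$ of infinite dimension. The answer is
$$N\kappa+\kappa^2+(N+\kappa^2)\mu^2.\tag{4}$$
In particular, the term $\kappa^2$ is paid once for the whole family. If $M=0$ and $N\ge\kappa$, the cost per mapping has the same order as the cost of solving the problem for a single mapping.

Section three contains the algorithm, which works on every closed convex $K$, and a strong convergence theorem. Section four contains the lower bound. Section five treats the largest residual of a Lipschitz family.

The algorithm uses each mapping once per sweep. It chooses the order so that all the mappings are evaluated around nearly the same mean point. Greedy balancing comes from herding [17], and Lu, Guo and De Sa [8] use it to order the *gradients* of a smooth finite sum. Here the balanced vectors are the *iterates*. The moving anchor resembles that of [22], and the inner step is Tseng's [16], in the projected form of [9].

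## 2. Preliminaries

**Lemma 2.1.** [1] For $x,y\in H$ and $t\in[0,1]$,

1. $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$;
2. $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

**Lemma 2.2.** Let $T\in\mathcal P(L,M)$, $B=L^{-1}(I-T)$ and $r=I-J$.

1. $J$ maps $H$ into $K$, both $J$ and $r$ are nonexpansive, and $r(x)\in(B+\mathcal N_K)(Jx)$. If $x_n\rightharpoonup x$ and $r(x_n)\to0$, then $r(x)=0$.
2. If $x\in K$, then $r(x)\in B(Jx)$. Hence $F(T)=F(J)$, and this set is closed and convex.
3. If $M=0$ and $x\in K$, then $\|r(x)\|\le\|Bx\|\le2\|r(x)\|$.

**Proof.** Part 1 is Minty's theorem together with Browder's demiclosedness principle; see [1].

For part 2, put $y=Jx$ and write $L(x-y)=y-v+\zeta$ with $v\in Ty$ and $\zeta\in\mathcal N_K(y)$. Then $\zeta=(L+1)(y'-y)$, where $y'=(Lx+v)/(L+1)\in K$. Since $\langle\zeta,y'-y\rangle\le0$, we get $\zeta=0$.

For part 3, monotonicity gives $\langle Bx-r(x),r(x)\rangle\ge0$, and (2) gives $\|Bx-r(x)\|\le\|r(x)\|$. ∎

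**Lemma 2.3.** [20] Let $a_s\ge0$ and $a_{s+1}\le(1-\alpha_s)a_s+\alpha_s\beta_s$, where $\alpha_s\in(0,1)$, $\sum\alpha_s=\infty$ and $\limsup\beta_s\le0$. Then $a_s\to0$.

**Lemma 2.4.** Let $C$ be a closed ball of positive radius centred at $0$. Let $\Gamma\subset H\times C$ be a monotone set containing a pair $(p,0)$. Then $\Gamma$ lies in the graph of a maximal monotone mapping with domain $H$ and range in $C$.

**Proof.** Let $B$ be any maximal monotone extension of $\Gamma$. Since $0\in\operatorname{dom}B^{-1}\cap\operatorname{int}C$, the sum $B^{-1}+\mathcal N_C$ is maximal monotone [13]. Its domain is bounded, so it is surjective [1]. Its inverse has the required properties. ∎

**Lemma 2.5.** Let $g_1,\dots,g_N\in H$ have sum zero, and let $U_N=\{1,\dots,N\}$. For $j=N,\dots,1$, let $d_j\in H$ be arbitrary and put $G_j=\sum_{i\in U_j}g_i$. Let $i_j$ minimize $\langle g_i,d_j-G_j\rangle$ over $i\in U_j$, and put $U_{j-1}=U_j\setminus\{i_j\}$. Then, for $t\in\{0,1\}$,
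$$\sum_{j=1}^N\Big\langle g_{i_j}+\frac tjG_j,\ d_j\Big\rangle\le\frac12\sum_{i=1}^N\|g_i\|^2+\sum_{j=1}^N\frac{\|d_j\|^2}{j}.$$

**Proof.** A minimum is at most the mean, so $\langle g_{i_j},d_j-G_j\rangle\le j^{-1}\langle G_j,d_j-G_j\rangle$. The $j$th term on the left is therefore at most
$$\langle g_{i_j},G_j\rangle+j^{-1}\big((1+t)\langle G_j,d_j\rangle-\|G_j\|^2\big)\le\langle g_{i_j},G_j\rangle+j^{-1}\|d_j\|^2.$$
Since $G_j=\sum_{l\le j}g_{i_l}$ and $G_N=0$, we have $\sum_j\langle g_{i_j},G_j\rangle=\frac12\sum_i\|g_i\|^2$. ∎

## 3. Convergence results for a finite family of pseudocontractive multi-valued mappings

Let $T_1,\dots,T_N\in\mathcal P(L,M)$. Put $B_i=L^{-1}(I-T_i)$, $\delta=M/L$ and $r_i=I-J_i$, where $J_i$ is the resolvent associated with $T_i$. Fix $w\in K$, an integer $m\geq 1$ and numbers $\gamma,\tau$ such that
$$0<\gamma\le\tau\le\tfrac14,\qquad m\tau\ge2.\tag{5}$$

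The algorithm makes $m$ sweeps of $N$ steps, so $n=mN$ steps in all. It stores two vectors $\lambda_i,h_i$ for each index, initially zero. Put $w_0=w$.

Sweep $k=0,\dots,m-1$ starts with $x_N=c_N=w_k$ and $U_N=\{1,\dots,N\}$. For $j=N,\dots,1$, choose
$$i=i_j\in\operatorname*{argmin}_{l\in U_j}\Big\langle\lambda_l,\ (N+k)(x_j-c_j)-\sum_{l'\in U_j}\lambda_{l'}\Big\rangle,\qquad U_{j-1}=U_j\setminus\{i\}.\tag{6}$$
With arbitrary selections $a$ and $b$, compute
$$\begin{cases}u=h_i/(1+\tau),\quad q=x_j-u,\quad a\in B_i(P_Kq),\\ y_j=P_K(q-2\tau a),\quad b\in B_iy_j,\\ g=b-a+(q-y_j)/(2\tau),\\ z_j=x_j-\gamma g,\quad h_i\leftarrow u+\tau g.\end{cases}\tag{7}$$
Then put
$$x_{j-1}=\frac{jz_j+c_j}{j+1},\qquad c_{j-1}=\frac{z_j+jc_j}{j+1}.\tag{8}$$
At the end of the sweep, put $w_{k+1}=x_0=c_0$ and update
$$\lambda_{i_j}\leftarrow\lambda_{i_j}+x_j-\frac1N\sum_{l=1}^Nx_l,\qquad j=1,\dots,N.\tag{9}$$

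Let $\bar x_i$ and $\bar y_i$ be the means of $x_j$ and $y_j$ over the $m$ steps that use the index $i$. Let $\bar x=N^{-1}\sum_i\bar x_i$. The output is $\hat x=P_K\bar x$, and the algorithm makes $2n$ evaluations.

Within sweep $k$, put $s_N=0$ and $s_{j-1}=(z_j-c_j)/(j+1)$. Define
$$E_k=\sum_{j=1}^Nj\|s_{j-1}\|^2,\qquad E=\sum_{k=0}^{m-1}E_k.$$
The first lemma does not depend on how the points $z_j$ are produced.

**Lemma 3.1.** Under (6), (8) and (9), the following hold.

1. For every $v\in H$,
$$\|x_{j-1}-v\|^2+\|c_{j-1}-v\|^2=\|z_j-v\|^2+\|c_j-v\|^2-2j\|s_{j-1}\|^2.$$
2. The mean of $\|x_j-c_j\|^2$ over all $n$ steps is at most $E/m$.
3. $\displaystyle\frac1N\sum_i\|\bar x_i-\bar x\|^2\le6E\Big(\frac1{m^2}+\frac1n\Big)$.

**Proof.** Part 1 follows from two applications of Lemma 2.1(1). By (8),
$$x_j-c_j=js_j,\qquad c_j-w_k=\sum_{l=j}^Ns_l.\tag{10}$$
Thus $\sum_j\|x_j-c_j\|^2\le NE_k$, which proves part 2. The Cauchy–Schwarz inequality also gives
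$$\sum_{j=1}^N\|c_j-w_k\|^2\le E_k\sum_{j=1}^N\sum_{l=j}^N\frac1{l+1}\le NE_k.$$
Hence
$$\sum_{j=1}^N\|x_j-w_k\|^2\le4NE_k.\tag{11}$$

Let $\Lambda_k=\sum_i\|\lambda_i\|^2$ at the start of sweep $k$, and put $\theta=N+k$. The update (9) preserves $\sum_i\lambda_i=0$. Apply Lemma 2.5 with $g_i=\lambda_i$, $d_j=\theta js_j$ and $t=1$. By (10),
$$\theta\sum_j\langle\lambda_{i_j},x_j-w_k\rangle=\theta\sum_j\langle j\lambda_{i_j}+G_j,s_j\rangle\le\tfrac12\Lambda_k+\theta^2E_k.$$

We now expand the squares in (9). In the linear term, the mean of the $x_l$ may be replaced by $w_k$, because $\sum_i\lambda_i=0$. The same replacement can only increase the quadratic term. With (11), this gives
$$\Lambda_{k+1}\le(1+1/\theta)\Lambda_k+(2\theta+4N)E_k.$$
Therefore
$$\frac{\Lambda_{k+1}}{N+k+1}\le\frac{\Lambda_k}{N+k}+6E_k,$$
and so $\Lambda_m\le6(N+m)E$. After the last sweep, $\lambda_i=m(\bar x_i-\bar x)$. This proves part 3. ∎

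**Theorem 3.1.** Let $K$ be a nonempty closed convex subset of a real Hilbert space, and let $T_1,\dots,T_N\in\mathcal P(L,M)$ have a common fixed point $p$. Let $\hat x$ be generated by (6)–(9) from $w\in K$, with parameters satisfying (5) and arbitrary selections. Put
$$\Delta^2=\|w-p\|^2+2\gamma\tau n\delta^2.$$
Then
$$\frac1N\sum_{i=1}^N\varrho_{T_i}(\hat x)^2\le10^3L^2\Delta^2\Big(\frac1{\gamma n}+\frac1{m^2}\Big),\qquad\|\hat x-p\|\le(1+m^{-1/2})\Delta.\tag{12}$$

**Proof.** Consider one step with index $i$, and drop the subscript $j$ from $x_j,y_j,z_j$. By (7),
$$g-b=\frac{q-2\tau a-y}{2\tau}\in\mathcal N_K(y),$$
so $g\in(B_i+\mathcal N_K)y$. Also $2\tau g-(q-y)=2\tau(b-a)$, and (2) gives
$$\|b-a\|\le\|y-P_Kq\|+\delta\le\|y-q\|+\delta.$$
Since $\tau\le1/4$,
$$2\tau\|g\|^2-2\langle g,q-y\rangle=\frac{4\tau^2\|b-a\|^2-\|q-y\|^2}{2\tau}\le-\|q-y\|^2+4\tau\delta^2.\tag{13}$$

Fix any $v\in H$, and put $\omega=r_i(v)$. Let $h=(1+\tau)u$ and $h^+=u+\tau g$ be the old and new values of $h_i$. Then
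$$\begin{aligned}\gamma^{-1}\big(\|z-v\|^2-\|x-v\|^2\big)&=-2\langle g,x-v\rangle+\gamma\|g\|^2,\\ \tau^{-1}\big(\|h^+-\omega\|^2-\|u-\omega\|^2\big)&=2\langle g,u-\omega\rangle+\tau\|g\|^2,\\ \tau^{-1}\big(\|u-\omega\|^2-\|h-\omega\|^2\big)&\le-2\langle u,u-\omega\rangle\le\|\omega\|^2-\|u\|^2.\end{aligned}$$
By (13) and $\gamma\le\tau$, the sum of these three quantities is at most
$$-2\langle g,y-v+\omega\rangle+\|\omega\|^2-\|u\|^2-\|q-y\|^2+4\tau\delta^2.$$
Since $\omega\in(B_i+\mathcal N_K)(v-\omega)$, monotonicity gives
$$\langle g,y-v+\omega\rangle\ge\langle\omega,y-v\rangle+\|\omega\|^2.$$
Furthermore, $\|u\|^2+\|q-y\|^2\ge\frac12\|x-y\|^2$.

Define the nonnegative quantity
$$\Psi_v=\gamma^{-1}\big(\|x-v\|^2+\|c-v\|^2\big)+\tau^{-1}\sum_l\|h_l-r_l(v)\|^2.$$
The preceding estimates and Lemma 3.1(1) show that one step changes $\Psi_v$ by at most
$$-\frac{2j}\gamma\|s_{j-1}\|^2-\frac12\|x-y\|^2-\|r_i(v)\|^2-2\langle r_i(v),y-v\rangle+4\tau\delta^2.\tag{14}$$
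Let $S$ be the sum of $\|x-y\|^2$ over all steps. Summing (14), we obtain, for every $v\in H$,
$$\frac{2E}\gamma+\frac S2+\Big(m-\frac1\tau\Big)\sum_i\|r_i(v)\|^2+2m\sum_i\langle r_i(v),\bar y_i-v\rangle\le\frac2\gamma\|w-v\|^2+4n\tau\delta^2.\tag{15}$$

We use (15) twice. First take $v=p$, so that every $r_i(v)$ vanishes. This gives
$$E\le\Delta^2,\qquad S\le4\Delta^2/\gamma.$$
The partial sums of (14) give $\|x_j-p\|^2+\|c_j-p\|^2\le2\Delta^2$ at every step. Hence $\|w-\bar x\|^2\le(1+\sqrt2)^2\Delta^2\le6\Delta^2$. They also give $\|\frac12(x_j+c_j)-p\|\le\Delta$. Together with Lemma 3.1(2), this yields
$$\|\hat x-p\|\le\|\bar x-p\|\le\Delta+\tfrac12\sqrt{E/m},$$
which proves the second inequality in (12).

Next take $v=\bar x$, and put
$$X^2=\frac1N\sum_i\|r_i(\bar x)\|^2,\qquad Y^2=\frac1N\sum_i\|\bar y_i-\bar x\|^2.$$
By Lemma 3.1(3) and $\gamma\le1/4$,
$$Y^2\le\frac{2S}n+12E\Big(\frac1{m^2}+\frac1n\Big)\le\frac{11\Delta^2}{\gamma n}+\frac{12\Delta^2}{m^2}.$$
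Divide (15) by $n$, and use $m-1/\tau\ge m/2$ and $4n\tau\delta^2\le2\Delta^2/\gamma$. We get
$$\tfrac12X^2\le2XY+\frac{14\Delta^2}{\gamma n}.$$
Since $2XY\le X^2/4+4Y^2$, it follows that
$$X^2\le232\,\Delta^2\Big(\frac1{\gamma n}+\frac1{m^2}\Big).$$
Finally, $J_i\bar x\in K$ implies $\|\bar x-\hat x\|\le\|r_i(\bar x)\|$. Thus $\|r_i(\hat x)\|\le2\|r_i(\bar x)\|$, and (12) follows. ∎

A suitable choice of parameters gives the upper bound in (4).

**Corollary 3.1.** In the setting of Theorem 3.1, suppose that $\|w-p\|\le R$ and $\kappa\ge1$. Put $C=4000$ and
$$\tau=\frac1{4+2C\mu^2},\qquad m=\Big\lceil\max\Big\{64\kappa,\ \frac2\tau,\ \frac{C\kappa^2}{N\tau}\Big\}\Big\rceil,\qquad\gamma=\frac{C\kappa^2}{mN}.$$
Then $\hat x$ satisfies (3), and the number of evaluations is $O\big(N\kappa+\kappa^2+(N+\kappa^2)\mu^2\big)$, with an absolute constant.

**Proof.** Condition (5) holds. Since $\delta=\mu R/\kappa$, we have $2\gamma\tau n\delta^2=2C\mu^2\tau R^2\le R^2$, so $\Delta^2\le2R^2$. Both $\gamma n$ and $m^2$ are at least $C\kappa^2$. Hence (12) gives (3). The cost is $2mN$. ∎

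Restarting the algorithm with an anchor gives strong convergence.

**Theorem 3.2.** Let $K$ be a nonempty closed convex subset of a real Hilbert space, and let $T_1,\dots,T_N\in\mathcal P(L,M)$ with $\mathcal F\neq\emptyset$. For $s\ge1$, let $m_s,\gamma_s,\tau_s$ satisfy (5) and the following conditions:

i. $\gamma_sm_s\to\infty$;

ii. $m_s^{-1/2}+M(\gamma_s\tau_sm_s)^{1/2}=O(s^{-2})$.

Let $v_1=w\in K$. Let $\hat x_s$ be the output of (6)–(9) started from $v_s$ with these parameters and arbitrary selections, and put
$$v_{s+1}=\frac1{s+1}w+\frac s{s+1}\hat x_s.$$
Then $\{v_s\}$ and $\{\hat x_s\}$ converge strongly to $P_{\mathcal F}w$.

For instance, $m_s=8^s$, $\tau_s=4^{-s}$ and $\gamma_s=4^{-s}/N$ are admissible for every $M$.

**Proof.** Let $p=P_{\mathcal F}w$. By (12) and (ii),
$$\|\hat x_s-p\|\le\big(1+O(s^{-2})\big)\|v_s-p\|+O(s^{-2}).$$
Also $\|v_{s+1}-p\|\le\max\{\|w-p\|,\|\hat x_s-p\|\}$. Hence both sequences are bounded, and
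$$\|\hat x_s-p\|^2\le\|v_s-p\|^2+O(s^{-2}).$$

By (12) and (i), $r_i(\hat x_s)\to0$ for every $i$. By Lemma 2.2, all weak cluster points of $\{\hat x_s\}$ lie in $\mathcal F$. Since $v_{s+1}-\hat x_s\to0$, we obtain
$$\limsup_{s\to\infty}\langle w-p,v_{s+1}-p\rangle\le0.$$
Lemma 2.1(2) gives
$$\|v_{s+1}-p\|^2\le\frac s{s+1}\|v_s-p\|^2+\frac1{s+1}\Big(2\langle w-p,v_{s+1}-p\rangle+O(s^{-1})\Big).$$
The conclusion follows from Lemma 2.3. ∎

For Lipschitz mappings, strong convergence is compatible with the rate of Corollary 3.1.

**Corollary 3.2.** In Theorem 3.2, let $M=0$, $\gamma_s=\tau_s=1/4$ and $m_s=2^{s+2}$. Let $n_s$ be the total number of evaluations used to produce $\hat x_s$. Then $\hat x_s\to P_{\mathcal F}w$ and, with an absolute constant $C'$,
$$\Big(\frac1N\sum_i\|\hat x_s-T_i\hat x_s\|^2\Big)^{1/2}\le C'L\,d(w,\mathcal F)\Big(\frac N{n_s}+\frac1{\sqrt{n_s}}\Big).$$

**Proof.** We have $n_s\le4Nm_s$ and $\|v_s-P_{\mathcal F}w\|\le d(w,\mathcal F)\prod_l(1+m_l^{-1/2})$. Apply (12) and Lemma 2.2(3). ∎

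**Remark 3.1.** Taking $K=H$ and $T_i=I-A_i$ gives the corresponding results for common zeros of maximal monotone mappings $A_i:H\to CB(H)$ that satisfy (2).

## 4. Lower bounds for a finite family of pseudocontractive multi-valued mappings

In this section, a deterministic algorithm may choose each index, each evaluation point and its output as arbitrary functions of the previous answers.

**Theorem 4.1.** Let $K=H$ be an infinite-dimensional real Hilbert space, and let $w\in H$, $N\ge2$, $\kappa\ge100$ and $\mu\ge0$. Suppose that a deterministic algorithm achieves (3) with at most $n$ evaluations, for all selections and all families in $\mathcal P(L,M)$ with $d(w,\mathcal F)\le R$. Then
$$n\ge c_0\big(N\kappa+\kappa^2+(N+\kappa^2)\mu^2\big),$$
where $c_0>0$ is an absolute constant.

**Proof.** Translating, and rescaling the variable and the operators $A_i=I-T_i$, we may assume $w=0$ and $L=\varepsilon=1$. Then $R=\kappa$, $M=\mu$, and (3) reads
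$$\frac1N\sum_i\|r_i(\hat x)\|^2\le1.$$
We may also assume that exactly $n$ evaluations are made.

It suffices to bound $n$ below by a constant multiple of each of the four terms. In each case we construct orthonormal vectors $e_j$ while the algorithm runs, and we write $\xi_j(x)=\langle x,e_j\rangle$. The answers given will be values of the final operators, so the algorithm behaves in the same way on that fixed family.

**Case 1: the term $N\kappa$.** We adapt the construction of Woodworth and Srebro [19]. For $N=2$ this term is covered by Case 2, so let $N\ge3$. Put $\ell=\lfloor N/3\rfloor\ge N/5$ and $d=\lfloor\kappa/9\rfloor$, and suppose that $n\le\ell(d-1)$.

Divide the evaluations into $d$ consecutive rounds of at most $\ell$ evaluations each, with the last round empty. After round $j$, choose $e_j$ orthogonal to all points evaluated so far. Choose $e_d$ orthogonal to $\hat x$ as well. After round $j$, also choose a set $S_j$ of $\ell$ indices that were not used in that round and do not belong to $S_{j-1}$, where $S_0=\emptyset$.

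With the conventions $e_0=0$ and $\xi_0\equiv h:=\kappa/\sqrt d$, define
$$A_ix=\frac12\sum_{j:\,i\in S_j}\big(\xi_j(x)-\xi_{j-1}(x)\big)(e_j-e_{j-1}).$$
The vectors $e_j-e_{j-1}$ in this sum are mutually orthogonal. Hence $A_i$ is the $1$-Lipschitz gradient of a convex function. It vanishes at $p=h\sum_{j=1}^de_j$, and $\|p\|=\kappa$.

At an evaluation in round $j$, the $j$th term is absent and all later terms vanish. Thus the answer uses only objects already chosen.

Since $\xi_d(\hat x)=0$, we have $\sum_j(\xi_j(\hat x)-\xi_{j-1}(\hat x))^2\ge h^2/d$. By Lemma 2.2(3),
$$\frac1N\sum_i\|r_i(\hat x)\|^2\ge\frac\ell{16N}\cdot\frac{\kappa^2}{d^2}\ge\frac{81}{80}>1.$$
This contradiction shows that $n>\ell(d-1)$.

**Case 2: the term $\kappa^2$.** Fix a unit vector $e_*$ and put $t(x)=\langle x,e_*\rangle$. Let $\lfloor N/2\rfloor$ of the operators equal $A'x=t(x)e_*$, and let the others equal an operator $A''$ defined below. Each group has at least $N/3$ members. Thus (3) forces
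$$|t(\hat x)|<4,\qquad\|r''(\hat x)\|<2,\tag{16}$$
where $r''$ is the residual of $A''$.

When the $j$th evaluation point is presented, choose $e_j$ orthogonal to $e_*$ and to the first $j$ evaluation points. Choose any further vectors $e_j$ orthogonal to $e_*$, to all evaluation points and to $\hat x$. Then $\xi_l$ vanishes at the $j$th point whenever $l\ge j$.

Put $d=\lfloor\kappa^2/144\rfloor$, and suppose that $n<d$. We use a shift operator, as in lower bounds for one mapping [12]:
$$A''x=\frac12\Big[(\xi_1(x)-12)e_1+\sum_{j=2}^d\big(\xi_j(x)-\xi_{j-1}(x)\big)e_j+\big(t(x)+\xi_d(x)-12\big)e_*\Big].$$
This equals $\frac12(\Pi-V)(x-p)$. Here $p=12\sum_{j\le d}e_j$, $\Pi$ is the orthogonal projection onto the span of $e_*,e_1,\dots,e_d$, and $V=\Pi V\Pi$ is a linear operator with $\|V\|\le1$. Hence $A''$ is monotone and $1$-Lipschitz. The point $p$ is a common zero of $A'$ and $A''$, and $\|p\|\le\kappa$.

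The $j$th answer uses only $e_*,e_1,\dots,e_j$. Since $\xi_d(\hat x)=0$,
$$\|r''(\hat x)\|\ge\tfrac12\|A''\hat x\|\ge\tfrac14|t(\hat x)-12|.$$
This contradicts (16). Hence $n\ge d$.

**Case 3: the term $\kappa^2\mu^2$.** By Case 2 we may assume $\mu\ge8$. Let $d$ be the largest even integer not exceeding $(\kappa\mu/96)^2$, and suppose that $n\le d/2$. Keep $A'$ and the rule for choosing the $e_j$ from Case 2. Put $h=\kappa/\sqrt d$ and $A''=\partial f$, where
$$f(x)=\max\Big\{0,\ \frac\mu4\max_{j\le d}\big(h-\xi_j(x)\big)-2t(x)\Big\}.$$
The inner maximum is the function of Nemirovski and Yudin [10]. The function $f$ is $(\mu/2)$-Lipschitz, and $p=h\sum_{j\le d}e_j$ is a common zero of norm $\kappa$.

At the $j$th evaluation point, the inner maximum is attained at an index $l\le j$. A subgradient is therefore available from the vectors already chosen.

Put $y=\hat x-r''(\hat x)$, so that $r''(\hat x)\in\partial f(y)$. By (16), $t(y)<6$. Since $\xi_l(\hat x)=0$ for $l>d/2$, (16) also gives an index $l>d/2$ with $|\xi_l(y)|\le3/\sqrt d\le h/2$. Thus
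$$f(y)>\mu h/8-12\ge0.$$
Every subgradient at $y$ then has $e_*$-coordinate $-2$, which contradicts (16). Hence $n>d/2$.

**Case 4: the term $N\mu^2$.** By Case 1 we may assume $\mu\ge32$. Put $d=\lfloor(\mu/32)^2\rfloor$, and suppose that $n\le Nd/2$. Let $y_l$ be the $l$th evaluation point, and let $S_i$ be the set of numbers $l$ of the evaluations addressed to $A_i$.

When $y_l$ is presented to $A_i$, choose $e_l$ orthogonal to $y_1,\dots,y_l$. Answer $a_l=\frac\mu2e_j$, where $j$ maximizes $\xi_j(y_l)$ over $j\in S_i$ with $j\le l$. Since $\xi_j(y_l)=0$ for $j\ge l$, we have
$$\langle a_l,y_l\rangle=\frac\mu2\max_{j\in S_i}\xi_j(y_l)\ge0.\tag{17}$$
In particular, $a_l$ is a subgradient of $\frac\mu2\max_{j\in S_i}\xi_j$ at $y_l$.

After the output, choose a unit vector $e_*$ orthogonal to $\hat x$ and to all $e_l$ and $y_l$. Put $p=16e_*$. By (17), the set
$$\Gamma_i=\{(y_l,a_l):l\in S_i\}\cup\{(p,0)\}$$
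is monotone.

At least half of the indices satisfy $|S_i|\le d$. Fix one of them, and define
$$x^+=\sum_{j\in S_i}\max\{\xi_j(\hat x),0\}e_j,\qquad\mathbf e=\sum_{j\in S_i}e_j,\qquad\sigma=\frac{256}\mu.$$
Put $\beta=8x^+/\|x^+\|$, with $\beta=0$ if $x^+=0$, and let
$$z=\hat x-x^+-\sigma\mathbf e+8e_*,\qquad b=\beta-8e_*.$$
We have $0\le\langle\beta,\mathbf e\rangle\le8\sqrt d\le\mu/4$ and $\langle\beta,\hat x-x^+\rangle=0$. Therefore
$$\langle b,z\rangle=-\sigma\langle\beta,\mathbf e\rangle-64\ge-128,$$
and so $\langle b,z-p\rangle\ge0$.

For $l\in S_i$, the coordinates of $\beta$ are nonnegative with sum at most $\mu/4$, so (17) gives $\langle b,y_l\rangle\le\langle a_l,y_l\rangle$. Also $\langle a_l,z\rangle\le-\mu\sigma/2=-128$. Hence $\langle a_l-b,y_l-z\rangle\ge0$. We may therefore add $(z,b)$ to $\Gamma_i$ without losing monotonicity. Note that $\|b\|\le8\sqrt2\le\mu/2$.

By Lemma 2.4, every $\Gamma_i$ extends to a maximal monotone $A_i$ with domain $H$ and range in the ball of radius $\mu/2$. These operators define an admissible family with common zero $p$.

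For an index with $|S_i|\le d$, put $r=r_i(\hat x)$. Monotonicity gives $\langle r-b,\hat x-r-z\rangle\ge0$, and hence $\langle b,\hat x-z\rangle\le\langle r,\hat x-z+b\rangle$. Since $\sigma\|\mathbf e\|\le8$,
$$\|r\|\ge\frac{\langle b,\hat x-z\rangle}{\|\hat x-z+b\|}\ge\frac{8\|x^+\|+64}{\|x^+\|+32}\ge2.$$
This holds for at least half of the indices, so (3) fails. Hence $n>Nd/2$. ∎

When $L=1$, the mappings $I-A_i$ in Cases 1 and 2 are nonexpansive. Conversely, every nonexpansive mapping belongs to $\mathcal P(2,0)$. Corollary 3.1 and Lemma 2.2(3) therefore give the following.

**Corollary 4.1.** Let $H$ be infinite-dimensional, $N\ge2$ and $R/\varepsilon\ge100$. Consider families of $N$ nonexpansive mappings $T_i:H\to H$ with a common fixed point within distance $R$ of the starting point. The optimal worst-case number of evaluations with which a deterministic algorithm achieves $N^{-1}\sum_i\|\hat x-T_i\hat x\|^2\le\varepsilon^2$ is
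$$\Theta\big(NR/\varepsilon+R^2/\varepsilon^2\big).$$

## 5. The largest residual of a finite family of Lipschitz pseudocontractive mappings

We now require every mapping to have a small residual. The algorithm combines Lemma 2.5 with the shrinking projection method [15] and the separating half-spaces of [14]. Its list of exceptional indices follows an idea of Clarkson [5]. It also computes projections onto intersections of $K$ with finitely many half-spaces.

**Theorem 5.1.** Let $K$ be a nonempty closed convex subset of a real Hilbert space. Let $T_1,\dots,T_N\in\mathcal P(L,0)$ with $L\ge1$ and $\mathcal F\ne\emptyset$, and let $w\in K$ satisfy $d(w,\mathcal F)\le R$. Suppose that $\kappa\ge2$, and put $\nu=\min\{\kappa,2N^{1/5}\}$. There is a deterministic algorithm that finds $\hat x\in K$ with
$$\max_i\|\hat x-T_i\hat x\|\le\varepsilon$$
using $O(N\kappa^2\nu^{-1}\ln\nu)$ evaluations. In particular, $O(N\kappa\ln\kappa)$ evaluations suffice when $N\ge\kappa^5$.

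**Proof.** Take $\nu\varepsilon/L$ as the unit of length, so that $R=\kappa/\nu$. By Lemma 2.2(3), it suffices to obtain $\|r_i(\hat x)\|\le1/(2\nu)$ for every $i$. Put
$$\eta=\frac1{64\nu^2},\qquad W=\nu^3,\qquad m=\lceil4\nu(1+\ln(2W))\rceil.$$

*Tests and phases.* A phase starts at a point $w'\in K$, initially $w'=w$, with $Q=K$ and current point $x=w'$. To *test* an index $i$, compute $a=B_ix$. The test passes if $\|a\|\le\eta$. Otherwise put $y=x-a/2\in K$ and $b=B_iy$, and update
$$Q\leftarrow Q\cap\{v:\langle b,v-y\rangle\le0\},\qquad x\leftarrow P_Qw'.$$
Monotonicity keeps $\mathcal F\subset Q$. Since $\langle b,x-y\rangle\ge\|a\|^2/4$ and $\|b\|\le3\|a\|/2$, a failed test moves $x$ by at least $\eta/6$.

The sets $Q$ decrease. Hence a current point $x$ and any later current point $x'$ of the same phase satisfy
$$\|x-x'\|^2\le\|x'-w'\|^2-\|x-w'\|^2.\tag{18}$$
As soon as $\|x-w'\|>1$, abandon the phase and start a new one at $x$. At that moment $\|x-p\|^2\le\|w'-p\|^2-1$ for every $p\in\mathcal F$. Thus there are at most $R^2+1=O(\kappa^2/\nu^2)$ phases. By (18), each phase has $O(\nu^4)$ failed tests.

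*Sweeps.* A phase consists of $m$ sweeps, unless it is abandoned earlier. It starts with all $\lambda_i=0$. Put $\varphi(\lambda)=\cosh\|\lambda\|$, and call $i$ *watched* if $\varphi(\lambda_i)>W$.

At the start of a sweep, let $c$ be the current point. Put $\tilde g_i=0$ for watched indices and $\tilde g_i=\nabla\varphi(\lambda_i)$ for the others. Let $g_i=\tilde g_i-N^{-1}\sum_l\tilde g_l$.

For $j=N,\dots,1$, choose $i_j$ as in Lemma 2.5, with $d_j=mW(x-c)$. Test $i_j$, and test every watched index not yet tested at the current point. If a test fails, repeat stage $j$, including the choice of $i_j$, at the new current point. If all tests pass, record $x^{(i_j)}=x$.

At the end of the sweep, let $\xi=N^{-1}\sum_ix^{(i)}$. Add $x^{(i)}-\xi$ to $\lambda_i$ for each unwatched $i$, and leave the other $\lambda_i$ unchanged. If all $m$ sweeps are completed, output the mean $\hat x$ of the $m$ points $\xi$.

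*Cost.* Let $\sigma^2$ be the increase of $\|x-w'\|^2$ during a completed sweep. By (18), the points of that sweep are within $\sigma$ of one another. The numbers $\sigma^2$ in one phase have sum at most $1$.

The gradient and the Hessian of $\varphi$ have norm at most $\varphi$. Hence, for $\|d\|\le1$,
$$\varphi(\lambda+d)\le\varphi(\lambda)+\langle\nabla\varphi(\lambda),d\rangle+2\varphi(\lambda)\|d\|^2.$$
Put $\Phi=\sum_i\varphi(\lambda_i)$. Then $\sum_i\|g_i\|^2\le\sum_i\|\tilde g_i\|^2\le W\Phi$. Lemma 2.5 with $t=0$ gives
$$\sum_i\langle\tilde g_i,x^{(i)}-\xi\rangle=\sum_i\langle g_i,x^{(i)}-c\rangle\le\frac\Phi{2m}+mW(1+\ln N)\sigma^2.$$
The value of $\Phi$ after the sweep is therefore at most
$$\Big(1+\frac1{2m}+2\sigma^2\Big)\Phi+mW(1+\ln N)\sigma^2.$$

Initially $\Phi=N$, and $mW(1+\ln N)=O(N)$ because $\nu\le2N^{1/5}$. Thus $\Phi=O(N)$ throughout the phase, and only $O(N/\nu^3)$ indices become watched. Each of them receives at most one additional test per current point. A phase therefore costs
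$$O\big(mN+\nu^4(1+N/\nu^3)\big)=O(N\nu\ln\nu)$$
evaluations. Multiplying by the number of phases gives the stated bound.

*Accuracy.* The last phase is completed. By the rule for watched indices, $\|\lambda_i\|\le1+\ln(2W)$, so $\|\lambda_i\|/m\le1/(4\nu)$.

The point $\bar y=\hat x+\lambda_i/m$ is an average of $m$ points. These are $x^{(i)}$ for the sweeps in which $i$ was unwatched, and $\xi$ for the other sweeps. Thus $\bar y=\sum_l\alpha_ly_l$ is a convex combination of points with $\|B_iy_l\|\le\eta$. By (18), these points have mutual distances at most $1$.

Put $r=r_i(\bar y)$. By monotonicity,
$$0\le\sum_l\alpha_l\langle B_iy_l-r,\ y_l-\bar y+r\rangle\le\eta(1+\|r\|)-\|r\|^2.$$
Hence $\|r\|\le2\sqrt\eta=1/(4\nu)$. Since $r_i$ is nonexpansive, $\|r_i(\hat x)\|\le1/(2\nu)$. ∎

**Remark 5.1.** The largest residual dominates the root mean square. Under the hypotheses of Theorem 4.1, the bound of Theorem 5.1 is therefore optimal up to the factor $\ln\kappa$ when $N\ge\kappa^5$. For smaller $N$, it still saves a factor of order $\nu/\ln\nu$ over $N\kappa^2$. We do not determine the exact complexity of the largest residual in that range, or for $M>0$.

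**Remark 5.2.** By Remark 1.1, Theorem 3.2 covers the families considered in Theorem 4.1 of [18] and reaches the same limit by a different algorithm. It also covers mappings with jumps, and needs neither (1) nor the condition $T_ip=\{p\}$. For the criterion (3), Corollary 3.1 lowers the deterministic bound for Lipschitz families from $N\kappa^2$ to $N\kappa+\kappa^2$. Theorem 4.1 shows that this bound and its multi-valued form (4) are optimal in infinite dimension for $N\ge2$ and $\kappa\ge100$.

## References

[1] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] R. E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974).

[3] X. Cai, A. Alacaoglu, J. Diakonikolas, Variance reduced Halpern iteration for finite-sum monotone inclusions, ICLR, 2024.

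[4] C. E. Chidume, C. H. Morales, Accretive operators which are always single-valued in normed spaces, Nonlinear Anal. 67 (2007).

[5] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995).

[6] A. Juditsky, A. Nemirovski, C. Tauvel, Solving variational inequalities with stochastic mirror-prox algorithm, Stoch. Syst. 1 (2011).

[7] P. Kenderov, Semi-continuity of set-valued monotone mappings, Fund. Math. 88 (1975).

[8] Y. Lu, W. Guo, C. De Sa, GraB: Finding provably better data permutations than random reshuffling, arXiv:2205.10733.

[9] R. D. C. Monteiro, B. F. Svaiter, Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems, SIAM J. Optim. 21 (2011).

[10] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

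[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[13] R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970).

[14] M. V. Solodov, B. F. Svaiter, A new projection method for variational inequality problems, SIAM J. Control Optim. 37 (1999).

[15] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008).

[16] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000).

[17] M. Welling, Herding dynamical weights to learn, ICML, 2009.

[18] S. T. Woldeamanuel, M. G. Sangago, H. Zegeye, An algorithm for approximating a common fixed point of a finite family of Lipschitz pseudocontractive multi-valued mappings, 2016.

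[19] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, arXiv:1605.08003.

[20] H. K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002).

[21] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

[22] M. R. Zhang, J. Lucas, G. Hinton, J. Ba, Lookahead optimizer: $k$ steps forward, 1 step back, NeurIPS, 2019.

[23] Q. Zhou, Optimal oracle complexity for finite-sum monotone inclusions, arXiv:2610.05038.
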